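# Worst-case influence of a single adversary in trimmed-mean multi-agent reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** One agent that skips the consensus step can capture consensus-based multi-agent reinforcement learning (MARL). A standard defense discards the $H$ largest and $H$ smallest received values and averages the rest with the agent's own value. We ask how well this defense can do on the best network. Fix $H\ge1$ and a sufficiently large degree bound $d$. On every connected undirected network with $N$ agents and degrees between $2H+1$ and $d$, and for every position of the adversary, we construct bounded rewards for which the attack-free estimate of the team reward is asymptotically exact. Yet the adversary can impose any value in an interval of length at least $N^{-1+\kappa-o(1)}$, where $\kappa=\ln(1+2H/d)/\ln d$. For a scalar reward model, random regular graphs match $\kappa$ up to a factor $1+O(1/d)$, even against arbitrary messages. A directed network of the same degree achieves influence $O(1/N)$.

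## I. Introduction

In cooperative MARL, agents with private rewards try to maximize their average return. In the actor-critic method of Zhang et al. [2], each agent fits a model of the team reward and averages its parameters with those of its neighbors. Each of the $N$ agents then has a $1/N$ share in the learned objective.

Figura, Kosaraju, and Gupta [1] showed that a *stubborn* agent, which learns a compromised reward and never averages, takes the whole share. Sundaram and Gharesifard [3] had observed the same effect in distributed optimization. The paper [1] closes by asking whether resilient consensus can protect the learning process.

The best-known resilient rule is the trimmed mean [4], and versions of it have been brought to MARL [5], [6]. On sufficiently robust graphs, they confine the estimates to a region determined by the cooperative agents' rewards. Several limitations are known. The exact average of the cooperative agents cannot be recovered in general [3], [7]. Poorly connected networks defeat robust aggregation [8], [9], and on some topologies plain averaging withstands data poisoning better than robust rules do [10]. Exact recovery is possible by other means when links, rather than agents, are attacked [11]. These results leave open whether trimming on a well-chosen sparse network can hold one adversary to a share of order $1/N$.

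We show that it cannot if the links are bidirectional. For the equal-weight trimmed mean and a scalar reward model, we prove the following.

- On every connected undirected network with degrees in $[2H+1,d]$, the attack of [1] still succeeds, for suitable rewards, over a range of at least $N^{-1+\kappa-o(1)}$. On bounded-degree lattices the range is $\Omega(1/\ln^2N)$.
- For large fixed $d$, the best achievable exponent is $-1+(1+O(1/d))\,2H/(d\ln d)$.
- Influence $(\ln N)^{O(1)}/N$ is achievable on undirected networks exactly when the degree bound is $\Omega(\ln N/(\ln\ln N)^2)$.

The proof builds on an idea of Azar et al. [12], developed further in [13]: a small bias lets a random walk on a bounded-degree graph visit a target polynomially more often. In those works, a controller chooses the bias separately at each vertex. Here all agents trim according to one vector of messages, which must be generated by bounded rewards and is itself changed by the attack. Our main task is to produce the bias under these constraints. We also use shifted distance layers as in Baker [14], and concave bounds on the mass of sets as in Lovász and Simonovits [15].

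Section II describes the setting. Section III gives the algorithm and proves both bounds. Section IV contains three examples.

*Notation.* Superscripts index agents, and $\mathbf 1$ is the all-ones vector. Inequalities and products of vectors are entrywise. We write $\operatorname{osc}x=\max_ix^i-\min_ix^i$. Constants $C,C'$ depend only on $H$ and may change between statements.

## II. Background

### A. Networked Markov decision process

The agents $\mathcal N=\{1,\dots,N\}$ communicate over a fixed graph $\mathcal G$. Agent $i$ hears a set $\mathcal N_i$ of $k_i$ other agents. All agents observe the state $s_t$ and action $a_t$, and agent $i$ privately receives $r^i_{t+1}=r^i(s_t,a_t,s_{t+1})$. Until Section IV-C the policy is fixed, as in [1, Theorem 1].

### B. Objective

The agents fit a model $\bar r(s,a;\lambda)=\lambda f(s,a)$ of the team reward. We take the single feature $f\equiv1$, so the intended limit of $\lambda$ is the stationary mean of $N^{-1}\sum_ir^i$. One malicious agent $m$ tries to move the estimates of the others.

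## III. Trimmed-mean learning under a single adversary

### A. Assumptions

**Assumption 1.** The graph is undirected and connected, and $2H+1\le k_i\le d$ for all $i$. Here $H\ge1$ and $d_0(H)\le d<N$, where $d_0(H)$ is a sufficiently large constant.

**Assumption 2.** The step sizes satisfy $\alpha_t\in(0,1]$, $\alpha_t\to0$, $\sum_t\alpha_t=\infty$, and $\alpha_{t+1}/\alpha_t\to1$.

Since $d$ is only an upper bound, Assumption 1 includes networks whose degrees are below $d_0(H)$.

### B. MARL algorithm

Let $c_i=1/(k_i+1-2H)\in[1/d,1/2]$. To compute $(Tx)^i$, delete the $H$ largest and $H$ smallest of the values $x^j$, $j\in\mathcal N_i$. Then add the remaining values to $x^i$ and multiply by $c_i$. This is the rule of [4].

We use $T$ as the consensus step in [1, Algorithm 1]. The vector $x_t$ of transmitted reward parameters then obeys

$$x_{t+1}=(1-\alpha_t)Tx_t+\alpha_tr_{t+1},\tag{1}$$

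and the estimates are $\lambda_t=Tx_t$. A stubborn agent with compromised reward $\rho$ instead runs $x^m_{t+1}=(1-\alpha_t)x^m_t+\alpha_t\rho$, so $x_t^m\to\rho$. A general adversary may send any value to each neighbor.

Let $\hat x_t$ be the attack-free run with the same rewards. The *influence* of $m$ is

$$I(\mathcal G,m)=\sup\ \limsup_{t\to\infty}\ \max_{i\ne m}|x_t^i-\hat x_t^i|,$$

where the supremum is over initial values, reward sequences in $[-1,1]^N$, and messages of $m$.

The map $T$ is monotone, and $T(px+q\mathbf 1)=pTx+q\mathbf 1$ for all real $p,q$. It is continuous and piecewise linear, so integration along a segment gives

$$Tx-Ty=P(x-y)\tag{2}$$

for a *trimming matrix* $P$. By this we mean that row $i$ is a convex combination of probability vectors that put weight $c_i$ on $i$ and on each of $k_i-2H$ neighbors.

### C. Lower bound

Put $b=1+2H/d$, $\kappa=\ln b/\ln d$, and

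$$Z=\max_i\sum_j(1+\operatorname{dist}(i,j))^2\,b^{-\operatorname{dist}(i,j)}.$$

Note that $b<2$ and $\ln b\ge1/d$.

**Theorem 1.** Under Assumptions 1 and 2, fix any agent $m$. There exist a finite, irreducible, aperiodic Markov chain, rewards $r^i(s,s')\in[-\frac12,\frac12]$ with stationary mean zero for every agent, and a number

$$\chi\ \ge\ \frac1{Cd^3Z\ln^2N}\ \ge\ \frac{N^{-1+\kappa}}{C'd^5\ln^4N}\tag{3}$$

such that the following hold for every trajectory and initialization.

(a) Without an attack, $x_t\to0$.

(b) If $m$ is stubborn with reward $\rho\in[0,\chi]$, then $x_t\to\rho\mathbf 1$.

(c) If $m$ follows the protocol but adds $1/2$ to its reward, then $\liminf_tx_t^i\ge\chi$ for all $i$.

In particular, $I(\mathcal G,m)\ge\chi$.

*Remark.* Under doubly stochastic averaging, the attack in (c) moves the limit by only $1/(2N)$. Trimming can therefore amplify it polynomially. If balls grow at most polynomially, as in lattices of fixed dimension and degree, then $Z$ is bounded and $\chi=\Omega(1/\ln^2N)$.

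*Proof.* The argument has four steps.

1. **Lemma 1** reduces (a)–(c) to an inequality for $T$.
2. **Lemma 2** shows that suitably arranged trimming dominates a biased random walk.
3. **Lemma 3** bounds the time this walk needs to reach a neighboring vertex.
4. **Lemma 4** combines these local bounds into a potential on the whole network.

**Lemma 1.** Let vectors $\zeta(s),u(s)$ be attached to the states of a finite Markov chain, and let $\chi>0$. Suppose that

$$T\big(\zeta(s)+\vartheta u(s)\big)^i\ge (T\zeta(s))^i+\vartheta\big(u(s')^i+\chi\big)\tag{4}$$

for every possible transition $s\to s'$, every $\vartheta\in[0,1]$, and every $i\ne m$. Then (a) and (b) hold for the rewards $r(s,s')=\zeta(s')-T\zeta(s)$. If (4) with $\vartheta=1$ fails at $i=m$ by at most $1/2$, then (c) holds too.

*Proof.* We first record a comparison principle. Suppose that

$$y^i_{t+1}\le(1-\alpha_t)(Ty_t)^i+\alpha_tr^i_{t+1}+o(\alpha_t)$$

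for every agent that follows (1), and that $y^m_t-x^m_t\to0$ if $m$ is stubborn. Fix $\varepsilon>0$ and let $\Delta_t=\max\{\varepsilon,\max_i(y^i_t-x^i_t)\}$. By monotonicity, $\Delta_{t+1}-\varepsilon\le(1-\alpha_t)(\Delta_t-\varepsilon)$ for large $t$. Hence $\limsup_t(y^i_t-x^i_t)\le0$ for all $i$. The reversed statement holds in the same way.

For $y_t=\rho\mathbf 1+\alpha_t\xi(s_t)$, Assumption 2 gives

$$(1-\alpha_t)Ty_t+\alpha_tr_{t+1}-y_{t+1}=\alpha_t\big[T\xi(s_t)+r_{t+1}-\xi(s_{t+1})-\rho\mathbf 1\big]+o(\alpha_t).$$

With $\xi=\zeta$, the bracket equals $-\rho\mathbf 1$. This proves (a) and the upper bound in (b). With $\xi=\zeta+(\rho/\chi)u$, the bracket is nonnegative off $m$ by (4), which proves the lower bound in (b). For (c), take $\rho=\chi$. The added $1/2$ makes the bracket nonnegative at $m$ as well. ∎

We now arrange for both ends of the trimming to remove the same kind of neighbor. Given $\sigma\in\{\pm1\}^N$ and $h\in\mathbb R^N$, form the *folded list* of $\mathcal N_i$. It contains first the neighbors with sign $-1$ in increasing order of $h$, and then those with sign $+1$ in decreasing order of $h$. Delete its first $H$ and last $H$ entries, and set

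$$(F_\sigma h)^i=c_i\Big(h^i+\sum_{j\text{ retained}}h^j\Big).$$

Define $(Lh)^i$ by the same formula, retaining instead the $k_i-2H$ neighbors with the smallest $h$.

Both maps are nonnegative combinations of order statistics of fixed sets. They are therefore continuous and monotone, and they commute with adding constants and with nonnegative scaling. Also $F_{-\sigma}=F_\sigma$.

Suppose that $e\ge0$ and that $e+h$ is constant on $\mathcal N_i$. On this set, $\sigma^je^j+\vartheta h^j$ equals a constant plus $(\sigma^j-\vartheta)e^j$. The folded list sorts these values for every $\vartheta\in[0,1]$, so

$$T(\sigma e+\vartheta h)^i=T(\sigma e)^i+\vartheta(F_\sigma h)^i.\tag{5}$$

For arbitrary $z,h$ and $\vartheta\ge0$, equation (2) gives

$$T(z+\vartheta h)\ge Tz+\vartheta Lh.\tag{6}$$

Call a stochastic matrix $P$ *biased* if $P(i,i)=c_i$, the rest of row $i$ lies on $\mathcal N_i$, and $P(i,j)\le bP(i,l)$ for all $j,l\in\mathcal N_i$.

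**Lemma 2.** Let $\sigma$ be uniformly random and $0\le\eta\le1/(4Hd^2)$. For every $h$ and every biased $P$,

$$(1-\eta)\,\mathbb E F_\sigma h+\eta Lh\ \ge\ Ph.$$

*Proof.* Fix $i$ and write $k=k_i$ and $\delta=2H/d\le 2H/k$. Rank the neighbors by increasing $h$, breaking ties in a fixed way. For $1\le n<k$, let $X_n$ count the deleted entries of the folded list among the lowest $n$ ranks.

Of the total weight on neighbors, $P$ gives these ranks a fraction at least $n/(k+\delta(k-n))$. The left side gives them a fraction at most $(n-(1-\eta)\mathbb EX_n)/(k-2H)$. By summation by parts, it suffices that

$$(1-\eta)\mathbb EX_n\ge\nu_n:=\frac{n(2H+\delta(k-n))}{k+\delta(k-n)}.$$

Since $X_n\le2H$, it is enough to show $\mathbb EX_n\ge\nu_n+1/(2d^2)$. We use

$$\nu_n\le\frac{4Hn}k,\qquad 2H-\nu_n=\frac{(k-n)(2H-\delta(n-2H))}{k+\delta(k-n)}\ge\frac1{k^2}.\tag{7}$$

*Large degrees.* Let $k\ge8H$. We always have $X_n\ge\min(n,H)$. For $n\le k/8$, (7) gives $\nu_n\le\frac12\min(n,H)$, which suffices.

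For $n>k/8$, we have $X_n=2H$ unless some sign occurs fewer than $H$ times among the lowest $\lfloor k/8\rfloor$ ranks. The probability $\pi_k$ of that event decays exponentially in $k$. Thus $2H\pi_k\le1/(2k^2)$ for $k\ge k_0(H)$, and (7) gives the claim.

*Bounded degrees.* Let $k<k_0(H)$, and let $Y$ be binomial with parameters $(n-1,\frac12)$. Rank $n$ is retained with probability $p_n=\Pr(H\le Y\le k-1-H)$. For $n<k$,

$$p_{n+1}-p_n=\tfrac12\big[\Pr(Y=H-1)-\Pr(Y=k-1-H)\big]\ge0,$$

because $H-1<k-1-H$ and these two numbers sum to $k-2\ge n-1$. Moreover $p_1=0$ and $\sum_{n=1}^kp_n=k-2H>0$. Hence $\mathbb EX_n>2Hn/k$ for $n<k$. There are finitely many pairs $(k,n)$ in this case, and $\nu_n\to2Hn/k$ as $d\to\infty$. The claim follows for $d\ge d_0(H)$. ∎

Set $K=\lceil200\,dZ\ln N\rceil$ and $R=\lceil40\,d\ln N\rceil$. Since $Z\le N^3$ and $N\ge4$, we have $K\le N^9$.

**Lemma 3.** For every vertex $w$ there is a biased matrix $P_w$ whose walk, started at any neighbor of $w$, has the following properties.

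(i) Its mean hitting time of $w$ is at most $8dZ$.

(ii) With probability at least $1-N^{-20}$, it hits $w$ within $K$ steps and before reaching distance $R$ from $w$.

*Proof.* Let $g(j)=b^{-\operatorname{dist}(j,w)/2}$, and make $P_w(i,j)$ proportional to $g(j)$ on $\mathcal N_i$. This matrix is biased. It is reversible, with $\mu(i)P_w(i,j)=g(i)g(j)$ on edges, for the measure

$$\mu(i)=\frac{g(i)}{1-c_i}\sum_{j\in\mathcal N_i}g(j),\qquad g(i)^2\le\mu(i)\le4d\,g(i)^2.$$

The mean return time to $w$ is $\mu(\mathcal N)/\mu(w)$. The mean hitting time from a neighbor $i$ is therefore at most $\mu(\mathcal N)/(g(i)g(w))\le8dZ$, which is (i).

For (ii), fix a breadth-first tree rooted at $w$, and let $\phi(w)=0$. Along the tree path $i=i_0,i_1,\dots$ to $w$, the Cauchy–Schwarz inequality gives

$$\phi(i)^2\le2\sum_n(1+n)^2\big(\phi(i_n)-\phi(i_{n+1})\big)^2.$$

Also $\mu(i)\le4d\,b^{-n}g(i_n)g(i_{n+1})$ and $\operatorname{dist}(i,i_n)=n$. Summing over $i$ and collecting the terms of each edge yields

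$$\|\phi\|_\mu^2\le8dZ\sum_{\text{edges }\{j,l\}}g(j)g(l)(\phi(j)-\phi(l))^2=8dZ\,\langle\phi,\phi-P_w\phi\rangle_\mu.$$

So the kernel killed at $w$ has eigenvalues at most $1-1/(8dZ)$. They are at least $-1+2/d$, because $c_i\ge1/d$. From a neighbor $i$ of $w$, the probability of surviving $K$ steps is thus at most

$$\sqrt{\mu(\mathcal N)/\mu(i)}\;e^{-K/(8dZ)}\le\sqrt{8dN}\,N^{-25}\le3N^{-24}.$$

Reversibility also gives $P_w^n(i,j)\le\mu(j)/\mu(i)$. The probability of reaching distance $R$ within $K$ steps is therefore at most $8dNKb^{-R}\le8N^{-29}$. Adding the two bounds proves (ii). ∎

Let $D^i=\operatorname{dist}(i,m)$ and $W=8Hd^2$. A *pattern* consists of signs $\sigma$ and an offset $o\in\{0,\dots,W-1\}$. It assigns vertex $j$ to the *slab* numbered $\lfloor(D^j+o)/W\rfloor$. Its operator $M$ is

$$(Mh)^i=\begin{cases}(F_\sigma h)^i&\text{if $\mathcal N_i$ lies in one slab,}\\(Lh)^i&\text{otherwise.}\end{cases}$$

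The slabs will keep the rewards bounded when the graph has large diameter. For a uniformly random pattern, the second case has probability at most $2/W$. Lemma 2 then gives

$$\mathbb E\,Mh\ge P_wh\qquad\text{for all $h$ and $w$.}\tag{8}$$

**Lemma 4.** There are $K$-periodic sequences of patterns $(\sigma_t,o_t)$, with operators $M_t$, and of vectors $h_t$ such that $h_t^m=0$ and

$$-D\le h_t\le R\mathbf 1-D,\qquad (M_th_t)^i\ge h^i_{t+1}+\frac1{2K}\quad(i\ne m).$$

*Proof.* Draw $K$ independent uniform patterns and repeat them periodically. For each $i\ne m$, fix a neighbor $w$ with $D^w=D^i-1$. Given $t$ and $i$, let $\phi_0$ be the indicator of $w$ and define

$$\phi_{n+1}^j=\begin{cases}1&j=w,\\0&\operatorname{dist}(j,w)\ge R,\\(M_{t+n}\phi_n)^j&\text{otherwise.}\end{cases}$$

These vectors lie in $[0,1]^N$. For $n<K$, the operator $M_{t+n}$ is independent of $\phi_n$. In the third case, (8) therefore gives $\mathbb E\phi_{n+1}^j\ge(P_w\mathbb E\phi_n)^j$. By induction and Lemma 3(ii), $\mathbb E\phi_K^i\ge1-N^{-20}$.

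There are fewer than $KN$ pairs $(t\bmod K,i)$, and $4KN^{-18}<1$. By Markov's inequality and a union bound, we can fix the patterns so that

$$\phi_K^i\ge1-\frac1{4N}\quad\text{for all $t$ and all $i\ne m$.}\tag{9}$$

Keep $h^m_t=0$. For $i\ne m$, start from $h_0^i=R-D^i$ and iterate

$$h^i_{t+1}=\min\Big\{(M_th_t)^i-\frac1{2K},\ R-D^i\Big\}.\tag{10}$$

Since $h_K\le h_0$, monotonicity gives $h_{t+K}\le h_t$ for all $t$.

To bound the iterates from below, suppose that $h_{t+n}\ge-D-\Delta\mathbf 1$ for $0\le n<K$, where $\Delta\ge0$. Fix $i\neq m$, with $w$ and $\phi_n$ as above. We claim that

$$h^j_{t+n}\ge-D^w-\Delta-\frac n{2K}-N(1-\phi^j_n)\tag{11}$$

for all $j$ when $n<K$, and for $j=i$ when $n=K$.

If $n=0$, $j=w$, or $\operatorname{dist}(j,w)\ge R$, this follows from the supposition and $D^j\le N$. If $j=m$, the right side is nonpositive. In every other case, $R-D^j\ge-D^w$, so the second term of (10) satisfies the bound. The first term satisfies it by induction, using the monotonicity and affine equivariance of $M_{t+n-1}$. This proves (11).

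Combining (9) and (11) gives $h^i_{t+K}\ge-D^i-\Delta+\frac14$. The supposition therefore persists, and after $K$ steps it holds with $\max(\Delta-\frac14,0)$ in place of $\Delta$. It holds initially with some finite $\Delta$, so eventually $h_t\ge-D$. The decreasing limits $\lim_nh_{t+nK}$ are periodic, satisfy (10), and have the stated properties. ∎

We can now finish the proof of Theorem 1. Let $B=R+W$ and

$$e_t^j=(R-D^j-h_t^j)+\big((D^j+o_t)\bmod W\big)\in[0,B].$$

Then $e_t+h_t$ is constant on each slab. Define

$$\zeta_t=(-1)^{\lfloor t/K\rfloor}\frac{\sigma_te_t}{4B},\qquad u_t=\frac{h_t}{4B},\qquad\chi=\frac1{16KB}.$$

By (5), (6), and Lemma 4, for $i\ne m$ and $\vartheta\in[0,1]$,

$$T(\zeta_t+\vartheta u_t)^i-(T\zeta_t)^i\ge\vartheta(M_tu_t)^i\ge\vartheta(u^i_{t+1}+2\chi).\tag{12}$$

At $i=m$, the last inequality fails by at most $1/(4B)+2\chi\le1/2$, because $h_t\ge-1$ on $\mathcal N_m$.

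Choose an odd multiple $K'$ of $K$ with $\chi K'\ge1/2$. The states are the integers modulo $2K'$. The chain moves from $s$ to $s+1$, except that from a multiple of $K'$ it moves to $s+1$ or $s+2$ with equal probability. It is irreducible. It has cycles of lengths $2K'$ and $2K'-1$, so it is aperiodic.

Let $[s]\in\{1,\dots,K'\}$ be congruent to $s$ modulo $K'$. Put $\zeta(s)=\zeta_s$ and $u(s)=u_s+\chi[s]\mathbf 1$. When $[s]<K'$, inequality (12) is exactly (4). When $[s]=K'$, inequality (4) follows from (12) because $[s']\le2$, $u_{s'}\le u_{s+1}+\frac14\mathbf 1$, and $\chi K'\ge\frac14+\chi$. The bound on the failure at $m$ carries over in both cases. Lemma 1 now gives (a)–(c).

The rewards lie in $[-\frac12,\frac12]$ because $\|\zeta_t\|_\infty\le\frac14$. The shift $s\mapsto s+K'$ preserves the chain and negates all rewards. Each agent's stationary mean is therefore zero.

The first inequality in (3) follows from the definitions of $K$ and $B$. For the second, let $\ell=\log_dN$, so that $b^{-\ell}=N^{-\kappa}$. At most $d^n$ vertices lie at distance $n$ from a given vertex. Distances $n\le\ell$ thus contribute at most $3(1+\ell)^2N^{1-\kappa}$ to $Z$. Each remaining vertex contributes at most

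$$(1+\ell)^2N^{-\kappa}\sup_{y\ge0}(1+y)^2e^{-y/d}\le4d^2(1+\ell)^2N^{-\kappa}.$$

Hence $Z\le Cd^2N^{1-\kappa}\ln^2N$. ∎

### D. Upper bound

Call a $d$-regular graph an *expander* if all adjacency eigenvalues except the largest have modulus at most $d^{2/3}$. We use two facts about uniformly random $d$-regular graphs. Each holds with probability tending to one as $N\to\infty$ with $Nd$ even.

- The nontrivial eigenvalues have modulus $O(\sqrt d)$, both for fixed $d$ [16] and for $d=o(\sqrt N)$ [17]. For large $d$, the graph is therefore an expander.
- For fixed $d$ there is $\varepsilon_d>0$ such that every set $S$ with $|S|\le\varepsilon_dN$, together with its neighbors, contains at least $(d-2)|S|$ vertices [18, Theorem 4.16].

**Theorem 2.** Let Assumption 2 hold and $d\ge d_0(H)$.

(a) On every $d$-regular expander,
$$\max_mI(\mathcal G,m)\le CN^{-1+12H/(d\ln d)}\ln N.$$

(b) For fixed $d$, a random $d$-regular graph satisfies, with probability tending to one,
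$$\max_mI(\mathcal G,m)\le C_dN^{-1+\kappa'}\ln N,\qquad\kappa'=\frac{2H+C/d}{d\ln d},$$
where $C_d$ does not depend on $N$.

*Proof.* In the attacked run, redefine $x^m_t$ as the value that $m$ would compute by following the protocol. Write $c=1/(d+1-2H)$. Then

$$x_{t+1}=(1-\alpha_t)(Tx_t+E_t)+\alpha_tr_{t+1},$$

where $E_t$ is supported on the agents that hear $m$. Changing one input changes a trimmed sum by at most the range of the other inputs. Hence $\|E_t\|_\infty\le c\operatorname{osc}x_t$.

**Lemma 5.** Suppose that $\limsup_t\|E_t\|_\infty/\alpha_t\le A$. Suppose also that every row of every sufficiently long product of trimming matrices gives mass at most $p$ to the agents that hear $m$. Then $\limsup_t\|x_t-\hat x_t\|_\infty\le Ap$. This holds for directed graphs as well.

*Proof.* By (2), the difference $y_t=x_t-\hat x_t$ satisfies $y_{t+1}=(1-\alpha_t)(P_ty_t+E_t)$ with trimming matrices $P_t$. The contribution of $E_\tau$ to $y_t$ is

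$$\prod_{l=\tau}^{t-1}(1-\alpha_l)\;P_{t-1}\cdots P_{\tau+1}E_\tau.$$

The initial condition and any fixed number of first or last terms contribute $o(1)$. For any $\varepsilon>0$, each remaining term has norm at most $(A+\varepsilon)p\,\alpha_\tau\prod_{l=\tau+1}^{t-1}(1-\alpha_l)$. The weights $\alpha_\tau\prod_{l=\tau+1}^{t-1}(1-\alpha_l)$ sum to at most one. ∎

We first bound $A$ on an expander. Let $\bar P$ be the matrix that averages uniformly over an agent and its neighbors, and let $\beta=c(d+1)$. Every trimming matrix is entrywise at most $\beta\bar P$. For large $d$, we have $\beta\le1.1$, and the nontrivial eigenvalues of $\bar P$ have modulus at most $d^{-1/4}\le0.1$.

For a probability row vector $\mu$ and a trimming matrix $P$, it follows that

$$\|\mu P\|_2^2\le1.21\,(1/N+0.01\|\mu\|_2^2).$$

Every row $\mu_j$ of a product of $j$ trimming matrices therefore satisfies $\|\mu_j\|_2^2\le1.23/N+64^{-j}$.

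Take $n=\lceil\ln N\rceil$. Then $N\|\mu_n\|_2^2\le5/4$, so $\mu_n$ is within $\ell^1$ distance $1/2$ of the uniform distribution. A product of $n$ trimming matrices thus multiplies oscillation by at most $1/2$. In addition,

$$\sum_{j<n}\mu_j(\mathcal N_m)\le\sqrt d\sum_{j<n}\|\mu_j\|_2\le3\sqrt d.$$

Apply (2) with $y=0$ and unroll $n$ steps of the attacked run. This gives

$$\operatorname{osc}x_{t+n}\le\Big(\frac12+6c\sqrt d\Big)\max_{t\le\tau<t+n}\operatorname{osc}x_\tau+2\sum_{\tau=t}^{t+n-1}\alpha_\tau.$$

For large $d$ the coefficient is at most $3/4$. Since $\alpha_{t+1}/\alpha_t\to1$, the ratio $\operatorname{osc}x_t/\alpha_t$ is bounded and has limit superior at most $8n$. We may therefore take $A=8cn$. If all entries of all sufficiently long products are at most $p_0$, Lemma 5 gives

$$I(\mathcal G,m)\le8cdn\,p_0\le9n\,p_0.\tag{13}$$

For (a), let $j=\lceil4\ln N/\ln d\rceil$. A product of $j$ trimming matrices has entries at most

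$$\beta^j(1/N+d^{-j/4})\le2\beta N^{-1+12H/(d\ln d)},$$

because $\ln\beta\le3H/d$. Rows of longer products are convex combinations of rows of such products. Now (13) proves (a).

For (b), define $Q(\mu)=\max_{S\ne\emptyset}\mu(S)/|S|^{1-\kappa'}\le1$. Let $|S|\le\varepsilon_dN$. Choose a set $U$ of exactly $(d-2)|S|$ vertices from $S$ and its neighbors. Then

$$\bar P\mathbf 1_S=\frac{\mathbf 1_U}{d+1}+\psi,\qquad0\le\psi\le\mathbf 1,\qquad\sum_i\psi^i=\frac{3|S|}{d+1}.$$

By Jensen's inequality,

$$\mu\psi=\int_0^1\mu\{\psi>y\}\,dy\le Q(\mu)\Big(\frac{3|S|}{d+1}\Big)^{1-\kappa'}.$$

So $(\mu P)(S)\le q\,Q(\mu)|S|^{1-\kappa'}$ for every trimming matrix $P$, where

$$q=\beta\left[\frac{(d-2)^{1-\kappa'}}{d+1}+\Big(\frac3{d+1}\Big)^{1-\kappa'}\right]=1+\frac{2H}d-\kappa'\ln d+O(d^{-2}).$$

The error term depends only on $H$, uniformly for $0\le\kappa'\ln d\le3H/d$. We can thus choose $C$ in the definition of $\kappa'$, and then $d_0$, so that $q<1$.

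Larger sets have mass at most one, so

$$Q(\mu P)\le\max\{qQ(\mu),(\varepsilon_dN)^{\kappa'-1}\}.$$

Hence $p_0=(\varepsilon_dN)^{\kappa'-1}$ is admissible in (13), which proves (b). ∎

**Corollary.** Fix $H$ and step sizes satisfying Assumption 2. Let $I^*(N,d)$ be the minimum of $\max_mI(\mathcal G,m)$ over the graphs in Assumption 1. For fixed $d\ge d_0(H)$, as $N\to\infty$ with $Nd$ even,

$$N^{-1+\kappa-o(1)}\le I^*(N,d)\le N^{-1+\kappa'+o(1)},\qquad \kappa,\kappa'=\frac{2H}{d\ln d}\big(1+O(1/d)\big).$$

For $d=d(N)$, we have $I^*(N,d)\le(\ln N)^{O(1)}/N$ if and only if $d=\Omega(\ln N/(\ln\ln N)^2)$.

*Proof.* The first statement combines Theorems 1 and 2(b). For necessity in the second, we may assume $d\le\ln N$. Then (3) forces $\kappa\ln N=O(\ln\ln N)$, while $\kappa\ge1/(d\ln\ln N)$. For sufficiency, apply Theorem 2(a) to a random regular graph of even degree $d'\le d$ with $d'=\Theta(\ln N/(\ln\ln N)^2)$. ∎

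## IV. Examples

### A. Constant rewards

On regular graphs of small diameter, the lower bound does not need a changing state.

**Proposition 1.** Let Assumptions 1 and 2 hold, and let $\mathcal G$ be $d$-regular. For every $m$ there are constant rewards in $[-\frac12,\frac12]$ for which conclusions (a)–(c) of Theorem 1 hold with $\chi=1/(32\,dZ\operatorname{diam}\mathcal G)$.

*Proof.* Let $\tau^i$ be the least expected time to reach $m$ from $i$ when a controller chooses a biased matrix at every step. Applying Lemma 3(i) along a shortest path gives $\tau^i\le B:=8dZ\operatorname{diam}\mathcal G$. Put $h=-\tau$. Bellman's equation provides a biased $P$ with $(Ph)^i=h^i+1$ for $i\ne m$.

Draw uniform signs. Call $i$ bad if some sign occurs fewer than $H$ times among its $\lfloor d/8\rfloor$ neighbors of lowest $h$. This event has probability $\pi_d$ and shares signs with at most $d^2$ other such events. The Lovász local lemma [19] gives signs with no bad vertex whenever $\mathrm e\,\pi_d(d^2+1)\le1$, which holds for large $d$.

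For these signs, the large-degree argument in Lemma 2 gives $X_n\ge\nu_n$ at every vertex. Hence $F_\sigma h\ge Ph$. By (5), Lemma 1 applies with one state, $\zeta=\sigma\tau/(4B)$, $u=-\tau/(4B)$, and $\chi=1/(4B)$. The failure of (4) at $m$ is at most $\frac14+\chi\le\frac12$. ∎

Here the attack-free limit need not be the team average. Expanders have diameter $O(\ln N)$, so constant rewards already give influence at least $N^{-1+\kappa-o(1)}$ on the graphs of Theorem 2(b).

### B. Directed links

**Proposition 2.** Let Assumption 2 hold and $d\ge4H$. Arrange the agents in a cycle of at least three layers of size $d$, and let each agent hear exactly the preceding layer. Then $I(\mathcal G,m)\le8/N$ for every $m$.

*Proof.* We use the notation of Theorem 2. All agents in the layer of $m$ receive the same messages. The spread $\Delta_t$ of their values therefore satisfies $\Delta_{t+1}\le c\Delta_t+2\alpha_t$. Since $\|E_t\|_\infty\le c\Delta_t$ and $c\le1/2$, we can take $A=4c$.

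Under any trimming matrix, the layer index stays fixed with probability $c$ and otherwise moves back by one. The mass of each layer thus tends to $d/N$, uniformly over products. Lemma 5 gives $I(\mathcal G,m)\le4cd/N\le8/N$. ∎

Theorem 1 therefore cannot be extended to directed graphs.

### C. Reversal of the learned policy

Take the chain and rewards of Theorem 1. Let one cooperative agent $i$ choose $a\in\{\pm1\}$, with $\Pr(a=1)=\theta\in[\varepsilon,1-\varepsilon]$ for some $0<\varepsilon<1/2$. The action does not affect the state. Give each agent $j$ the reward $a\,(r^j(s,s')-\chi/2)$. All agents then have the same long-run reward $-\chi(2\theta-1)/2$.

Run [1, Algorithm 1] with trimmed consensus, reward feature $f(s,a)=a$, and a constant critic feature. Since $a^2=1$, the reward parameter obeys (1) with all rewards lowered by $\chi/2$. It tends to $-\chi/2$ without an attack. It tends to $\chi/2$ when $m$ is stubborn with compromised reward $a\chi/2$.

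The actor's update direction is bounded and has conditional mean $2\lambda_t^i$. If the actor step sizes are square-summable but not summable, the accumulated martingale noise converges. The projected parameter then tends almost surely to the endpoint indicated by the sign of $\lim_t\lambda^i_t$.

Without the attack, $\theta_t\to\varepsilon$, which is the best policy in this class for every cooperative agent. Under the attack, $\theta_t\to1-\varepsilon$, which is the worst.

## V. Conclusion and future work

Trimming can shrink the range of the attack in [1], but on no undirected bounded-degree network can it reduce the worst-case range to order $1/N$. For a scalar reward model and large $d$, random regular graphs attain the optimal excess exponent up to a factor $1+O(1/d)$. Directed links can remove the excess.

These are asymptotic statements with unoptimized constants, and the rewards in the lower bound depend on the graph and on the adversary's position. We have not shown that constant rewards suffice on graphs of large diameter. It also remains to extend the upper bound to general features, and to treat rules that trim relative to an agent's own value or use unequal weights.

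## References

[1] M. Figura, K. C. Kosaraju, and V. Gupta, "Adversarial attacks in consensus-based multi-agent reinforcement learning," arXiv:2103.06967, 2021.

[2] K. Zhang, Z. Yang, H. Liu, T. Zhang, and T. Başar, "Fully decentralized multi-agent reinforcement learning with networked agents," *ICML*, 2018.

[3] S. Sundaram and B. Gharesifard, "Distributed optimization under adversarial nodes," arXiv:1606.08939, 2016.

[4] N. H. Vaidya, L. Tseng, and G. Liang, "Iterative approximate Byzantine consensus in arbitrary directed graphs," *PODC*, 2012.

[5] Z. Wu, H. Shen, T. Chen, and Q. Ling, "Byzantine-resilient decentralized policy evaluation with linear function approximation," *IEEE Trans. Signal Process.*, 2021.

[6] M. Figura, Y. Lin, J. Liu, and V. Gupta, "Resilient consensus-based multi-agent reinforcement learning with function approximation," arXiv:2111.06776, 2021.

[7] Hairi et al., "On the hardness of decentralized multi-agent policy evaluation under Byzantine attacks," arXiv:2409.12882, 2024.

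[8] L. He, S. P. Karimireddy, and M. Jaggi, "Byzantine-robust decentralized learning via ClippedGossip," arXiv:2202.01545, 2022.

[9] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "Unified breakdown analysis for Byzantine robust gossip," arXiv:2410.10418, 2024.

[10] J. Peng, W. Li, S. Vlaski, and Q. Ling, "Topology-independent robustness of the weighted mean under label poisoning attacks in heterogeneous decentralized learning," arXiv:2601.02682, 2026.

[11] H. Lee and D. Panagou, "Fully Byzantine-resilient multi-agent reinforcement learning," arXiv:2609.25701, 2026.

[12] Y. Azar, A. Z. Broder, A. R. Karlin, N. Linial, and S. Phillips, "Biased random walks," *Combinatorica*, 1996.

[13] J. Haslegrave, T. Sauerwald, and J. Sylvester, "Time dependent biased random walks," *ACM Trans. Algorithms*, 2022.

[14] B. S. Baker, "Approximation algorithms for NP-complete problems on planar graphs," *J. ACM*, 1994.

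[15] L. Lovász and M. Simonovits, "The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume," *FOCS*, 1990.

[16] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, 2008.

[17] A. Z. Broder, A. M. Frieze, S. Suen, and E. Upfal, "Optimal construction of edge-disjoint paths in random graphs," *SIAM J. Comput.*, 1998.

[18] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, 2006.

[19] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed., Wiley, 2016.
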